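# Polynomial Smoothed Complexity of a Trust Region Algorithm for Orthogonally Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Trust region methods on the Stiefel manifold converge globally, and they converge quadratically near a nondegenerate minimizer. The classical theory does not say how long it takes for the quadratic phase to begin. We answer this question for a new algorithm, in the sense of smoothed analysis. Suppose that the objective has three polynomially bounded derivatives, and that its data carry random noise of size σ which affects the gradient in every tangent direction. A Gaussian linear term is enough. With probability 1−δ, our randomized nonmonotone trust region algorithm comes within ε of a strict local minimizer of the noisy objective. The number of iterations is log₂log₂(1/ε) plus a polynomial in the dimensions, 1/σ and 1/δ. No convexity or strict saddle property is assumed. The result covers joint diagonalization of N ≥ 4n noisy matrices of order n. We also construct noisy problems of the same class on which classical trust region methods need exponentially many iterations. This lower bound applies to methods that solve the exact second-order subproblem, use radii at most 1/(50√n) and stay in the initial level set.

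**Index Terms**—Orthogonal Constraints, Stiefel Manifold, Nonmonotone Trust Region Algorithm, Smoothed Analysis, Independent Component Analysis.

## I. Introduction

We study the problem

$$\min_{X\in\mathbb R^{n\times r}} f(X)\qquad \text{s.t. } X^TX=I_r, \tag{I.1}$$

whose feasible set is the Stiefel manifold $St(n,r)$. It includes Procrustes problems, tensor eigenvalue problems, electronic energy minimization and independent component analysis (ICA).

Ding et al. [1] propose a nonmonotone adaptive trust region method for (I.1) and test it on ICA. As is customary since [2], they give a global analysis and a separate local analysis, the latter under a convexity hypothesis. The two analyses leave a gap. Nothing ensures that a method approaches a well-conditioned minimizer, and nothing bounds the time at which fast convergence starts.

The known general bounds for reaching an ε-stationary point on a manifold are polynomial in $1/\varepsilon$ [3], [4]. Goyens and Royer [5] obtain a $\log\log(1/\varepsilon)$ dependence, but they assume a quantitative strict saddle property of the whole landscape. In the worst case there are serious obstacles. On Euclidean or polyhedral domains, computing stationary points to high accuracy is complete for PLS or CLS [6], [7], [8], and approximating a local minimizer is NP-hard [9]. For (I.1), see [10] for a polynomial-time regime of quadratic objectives, and [10], [11] for hardness of global minimization.

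We show that a small amount of noise in the data closes the gap. The following is a special case of Theorem III.2.

> Let $f$ and its first three derivatives be bounded by 1 on the matrices of spectral norm at most 1. Let $G$ have independent $N(0,\sigma^2)$ entries, with $\sigma\le1$, and put $F(X)=f(X)+\langle G,X\rangle$. Algorithm 1 uses only values, gradients and Hessians of $F$. With probability at least $1-\delta$, it comes within ε of a strict local minimizer of $F$ on $St(n,r)$ in $\mathrm{poly}(n,1/\sigma,1/\delta)+\log_2\log_2(1/\varepsilon)$ iterations.

This is a smoothed bound in the sense of Spielman and Teng [12]. The minimizer belongs to the given function $F$, and ε may be arbitrarily small compared with σ. To our knowledge, no earlier bound for this task is polynomial in both the dimension and $\log(1/\varepsilon)$ without an assumption on the landscape.

Genericity alone does not give such a bound. Sard's theorem makes all critical points of $F$ nondegenerate, but its quantitative forms [13] lose factors exponential in the dimension, and random objectives can have exponentially many local minimizers [14]. Isolation arguments such as those of Beier and Vöcking [15] control the global optimum, which we cannot compute. A local method may instead be led to an exceptional region that depends on the noise. Theorem III.3 shows that this can happen, even with the nonmonotone acceptance rule of [1].

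Our algorithm lets the data perform a short random walk that ends at the given instance, and takes one trust region step after each move. At a point with a nearly flat direction, a random move of size τ produces a decrease of order $\tau^{3/2}$. A walk of fixed total variance has order $\tau^{-2}$ moves, while the total decrease available is bounded. Hence nearly flat directions occur only at a fraction $O(\tau^{1/2})$ of the moves. The noise in the input makes the end of the walk statistically almost indistinguishable from a typical moment of it.

Several earlier ideas are related. Perturbing the data during local search is the noising heuristic of Charon and Hudry [16]. Random paths in data space that end at the input are used by Beltrán and Pardo [17] for complex polynomial systems. Bounding soft modes through their response to small forces is familiar in the physics of glasses [18]. Michel and Scott [19] give a superpolynomial smoothed lower bound for a discrete local search.

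## II. Preliminary Preparation

### A. The Manifold and the Retraction

Throughout, $M$ is either $St(n,r)$ with the Frobenius metric or the Grassmann manifold. In the second case, points are represented by matrices $X\in St(n,r)$, and tangent vectors by matrices ξ with $X^T\xi=0$. Points of $M$ are written $x$ or $X$. We use the polar retraction

$$R_X(\xi)=(X+\xi)(I+\xi^T\xi)^{-1/2}.$$

**Lemma II.1.** On the ball $\|\xi\|\le1/2$ of $T_XM$, the derivatives of $R_X$ of orders one to three are bounded by an absolute constant. Moreover, $DR_X(\xi)$ is invertible and has norm at most 1.

*Proof:* The first claim follows by differentiating the binomial series of $(I+\xi^T\xi)^{-1/2}$ term by term.

All singular values of $X+\xi$ are at least 1. Thus $Y=R_X(\xi)$ is the projection of $X+\xi$ onto the convex set $\{\|Y\|_2\le1\}$, and $R_X$ is nonexpansive.

Write $X+\xi=YS$ with $S$ symmetric. If $DR_X(\xi)[\zeta]=0$, then $\zeta=YB$ with $B$ symmetric. Since $X^T\zeta$ is skew, $\operatorname{tr}(BX^TYB)=0$. But $\|X^TY-I\|_2\le\|Y-X\|\le1/2$, so $B=0$.

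For the Grassmann manifold, $\xi\mapsto\operatorname{span}(X+\xi)$ is a standard chart, and the quotient map is nonexpansive. ■

### B. Objectives with Noisy Data

Let $f_w(x)$ be a $C^3$ function of $x\in M$ and of a data vector $w\in\mathbb R^m$. Denote by $g(x,w)$ and $H(x,w)$ the gradient and Hessian of $\xi\mapsto f_w(R_x(\xi))$ at $\xi=0$.

**Definition II.1.** A data vector $\bar w$ is *$(L,\gamma)$-regular* if the following hold for every $x\in M$.

1. The function $(\xi,w)\mapsto f_w(R_x(\xi))$ and its derivatives of orders one to three have norm at most $L$ for $\|\xi\|\le1/2$ and $\|w-\bar w\|\le1$.
2. For every unit vector $u\in T_xM$, we have $\|\nabla_w\langle g(x,w),u\rangle\|\ge\gamma>0$ at $w=\bar w$.

We put $\kappa=L/\gamma\ge1$. Condition 2 concerns only the way in which the data enter. For $f_w(X)=f(X)+\langle w,X\rangle$ it holds with $\gamma=1$, whatever $f$ is.

**Definition II.2.** A random vector $w$ is *σ-smooth* if, for every $h\in\mathbb R^m$, the laws of $w$ and $w+h$ have total variation distance at most $\|h\|/\sigma$.

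A Gaussian vector with any mean and covariance $\sigma^2I$ is σ-smooth. A uniform point of a cube of side ℓ is $(\ell/\sqrt m)$-smooth.

### C. Trust Region Algorithm with Moving Data

Fix a radius $s$. The predicted decrease and its optimal value are

$$\operatorname{pred}(d)=-\langle g(x,w),d\rangle-\tfrac12\langle d,H(x,w)d\rangle,\qquad \Psi(x,w)=\max_{\|d\|\le s}\operatorname{pred}(d).$$

A fixed measurable solver returns a trial step with

$$\|d\|\le s,\qquad \operatorname{pred}(d)\ge\Psi(x,w)-Ls^3. \tag{II.1}$$

Such a step can be computed in polynomial time [20]. Let $\operatorname{Step}(x,w)$ equal $R_x(d)$ if this point has a smaller value of $f_w$ than $x$, and let it equal $x$ otherwise. Call the pair $(x,w)$ *certified* if

$$H(x,w)\succeq 8Ls\,I\qquad\text{and}\qquad \|H(x,w)^{-1}g(x,w)\|\le s. \tag{II.2}$$

---

**Algorithm 1** Trust Region Algorithm with Moving Data

**Input:** data $w$, a bound $L$, a radius $s$, a noise step τ and an integer $K$.

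**Step 1.** Independently draw ν uniformly from $\{0,\dots,K-1\}$ and $Z_1,\dots,Z_K$ uniformly from $\{-\tau,\tau\}^m$.

**Step 2.** Set $w_0=w-(Z_1+\dots+Z_\nu)$. Take a fixed starting point $x_0$, or compute $x_0$ by any measurable rule that sees only $w_0$.

**Step 3.** For $k=0,\dots,\nu-1$, set $w_{k+1}=w_k+Z_{k+1}$ and $x_{k+1}=\operatorname{Step}(x_k,w_{k+1})$. At the end, $w_\nu=w$.

**Step 4.** If $(x_\nu,w)$ is not certified, report failure.

**Step 5.** Apply Newton's method to $\xi\mapsto f_w(R_{x_\nu}(\xi))$, starting at $\xi_0=0$. Return the points $R_{x_\nu}(\xi_j)$.

---

No step increases the current objective $f_{w_{k+1}}$, but the given objective $f_w$ may increase. The algorithm does not need to know the unperturbed instance. We count iterations and assume exact real arithmetic.

## III. The Convergence

### A. Global Convergence

**Assumption 1.** The data vector $w$ is σ-smooth.

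**Assumption 2.** The data vector $w$ is $(L,\gamma)$-regular with probability at least $1-p$.

Put $\eta=\tau\sqrt{mK}$. In this subsection the parameters, together with an auxiliary number $a$, satisfy

$$s\le\frac1{10},\qquad 28\kappa s^2\le\tau\le\frac{s}{\sqrt m},\qquad \eta\le a\le\frac1{2\kappa}. \tag{III.1}$$

The first lemma shows that every uncertified pair yields a definite expected decrease. This includes points that are already exact but degenerate local minimizers.

**Lemma III.1.** Let $w_0$ be $(L,\gamma)$-regular, let $\|v-w_0\|\le a$, and suppose that $(x,v)$ is not certified. For $Z$ uniform on $\{-\tau,\tau\}^m$, put

$$\Gamma=f_{v+Z}(x)-f_{v+Z}\big(\operatorname{Step}(x,v+Z)\big).$$

Then $\mathbb E\,\Gamma\ge Ls^3$.

*Proof:* Write $g=g(x,v)$, $H=H(x,v)$ and $T=D_wg(x,v)$. Since $\|Z\|\le s$ and $a+s\le1$, regularity gives

$$\|g(x,v+Z)-g-TZ\|\le\tfrac12Ls^2,\qquad \|H(x,v+Z)-H\|\le Ls.$$

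Therefore, for every $d$ with $\|d\|\le s$,

$$\Psi(x,v+Z)\ge-\langle g+TZ,d\rangle-\tfrac12\langle d,Hd\rangle-Ls^3. \tag{III.2}$$

We claim that $\mathbb E\,\Psi(x,v+Z)\ge3Ls^3$.

Case 1: There is a unit vector $u$ with $\langle u,Hu\rangle<8Ls$. Take $d=\pm su$ in (III.2), with the better sign for each $Z$. This gives

$$\Psi(x,v+Z)\ge s\,\big|\langle g,u\rangle+\langle Z,T^*u\rangle\big|-5Ls^3.$$

By regularity, $\|T^*u\|\ge\gamma-La\ge\gamma/2$.

For any vector $b$, the variable $Y=\langle Z,b\rangle$ is symmetric and satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. Symmetry and Hölder's inequality give, for every real $c$,

$$\mathbb E|c+Y|\ge\mathbb E|Y|\ge\tau\|b\|/\sqrt3. \tag{III.3}$$

Since $\tau\gamma\ge28Ls^2$, we obtain $\mathbb E\,\Psi\ge(14/\sqrt3-5)Ls^3\ge3Ls^3$.

Case 2: $H\succeq8Ls\,I$ and $\|H^{-1}g\|>s$. Take $d=-tH^{-1}g$, where $t\in(0,1)$ is chosen so that $\|d\|=s$. Then

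$$-\langle g,d\rangle-\tfrac12\langle d,Hd\rangle=\left(\tfrac1t-\tfrac12\right)\langle d,Hd\rangle\ge4Ls^3.$$

This $d$ does not depend on $Z$, and $\mathbb EZ=0$. The claim follows from (III.2).

Finally, the actual decrease of the trial step differs from the predicted one by at most $Ls^3/6$. By (II.1), $\Gamma\ge\Psi(x,v+Z)-\frac76Ls^3$. Taking expectations proves the lemma. ■

We next study the *free walk*. Here $w_0$ is fixed, the increments $Z_k$ are independent of it, and the recursion of Step 3 runs for all $K$ steps.

**Lemma III.2.** Consider the free walk from an $(L,\gamma)$-regular $w_0$, and let ν be independent and uniform on $\{0,\dots,K-1\}$. With probability at least $1-2\eta^2/a^2-3/(Ks^3)$,

$$\|w_\nu-w_0\|\le a,\qquad (x_\nu,w_\nu)\text{ is certified},\qquad f_{w_\nu}(x_\nu)\le f_{w_\nu}(x_0)+3La. \tag{III.4}$$

*Proof:* Let $k^*$ be the first index with $\|w_k-w_0\|>a$. Since $\mathbb E\|w_K-w_0\|^2=\eta^2$, Doob's inequality gives $\Pr(k^*\le K)\le\eta^2/a^2$.

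Put $\Gamma_{k+1}=f_{w_{k+1}}(x_k)-f_{w_{k+1}}(x_{k+1})\ge0$. For $k<k^*$, Taylor's formula in the data gives

$$f_{w_{k+1}}(x_{k+1})-f_{w_k}(x_k)\le\langle\nabla_wf_{w_k}(x_k),Z_{k+1}\rangle+\tfrac12Lm\tau^2-\Gamma_{k+1}. \tag{III.5}$$

The point $x_k$ depends only on $w_0,\dots,w_k$. Hence

$$S_l=\sum_{k<\min\{l,k^*\}}\langle\nabla_wf_{w_k}(x_k),Z_{k+1}\rangle$$

is a martingale with mean zero, and $\mathbb ES_K^2\le KL^2\tau^2\le L^2\eta^2$.

Sum (III.5) over $k<\min\{K,k^*\}$ and take expectations. All data that occur lie within distance 1 of $w_0$, so all objective values lie in $[-L,L]$. Therefore

$$\sum_{k<K}\mathbb E\big[\mathbf 1_{k<k^*}\Gamma_{k+1}\big]\le2L+\tfrac12L\eta^2\le3L.$$

Applying Lemma III.1 conditionally on the past, we find

$$\frac1K\sum_{k<K}\Pr\big(k<k^*,\ (x_k,w_k)\text{ is not certified}\big)\le\frac{3}{Ks^3}.$$

By Doob's inequality again, $\max_{l\le K}S_l\le La$ except with probability $\eta^2/a^2$. When this holds and $k^*>K$, summing (III.5) gives

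$$f_{w_\nu}(x_\nu)\le f_{w_0}(x_0)+La+\tfrac12L\eta^2\le f_{w_\nu}(x_0)+3La.$$

Adding the three exceptional probabilities completes the proof. ■

In Algorithm 1 it is the end of the walk that is prescribed, so the increments are not independent of $w_0$. Assumption 1 removes this difficulty.

**Theorem III.1 (Global Convergence).** Suppose that Assumptions 1 and 2 and condition (III.1) hold. With probability at least

$$1-p-\frac{\eta}{\sigma}-\frac{2\eta^2}{a^2}-\frac{3}{Ks^3}, \tag{III.6}$$

the vector $w_0$ in Algorithm 1 is $(L,\gamma)$-regular and (III.4) holds with $w_\nu=w$. In particular, Step 4 does not fail.

*Proof:* The event in question is determined by the triple $(w_0,\nu,Z)$, where $Z=(Z_1,\dots,Z_K)$. Compare this triple with $(w,\nu,Z)$, whose components are independent.

Given ν and $Z$, the first components differ by the fixed shift $Z_1+\dots+Z_\nu$. By Assumption 1, the laws of the two triples have total variation distance at most

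$$\mathbb E\|Z_1+\dots+Z_\nu\|/\sigma\le\eta/\sigma.$$

Under the second law the process is a free walk, and its initial data are regular with probability at least $1-p$. Lemma III.2 now gives (III.6). ■

### B. Local Convergence

**Lemma III.3.** Let $s\le1/10$, let $(x,w)$ be certified, and suppose that $h=f_w\circ R_x$ has an $L$-Lipschitz Hessian on $\|\xi\|\le1/2$. Then $f_w$ has a local minimizer $x_*$ with

$$\operatorname{Hess}f_w(x_*)\succeq6Ls\,I,\qquad f_w(x_*)\le f_w(x),$$

and the Newton iterates for $h$ from $\xi_0=0$ satisfy $\operatorname{dist}(R_x(\xi_j),x_*)\le2^{-2^j}$.

*Proof:* Put $H=\nabla^2h(0)$. On the ball of radius $2s$, the map $\xi\mapsto\xi-H^{-1}\nabla h(\xi)$ has Lipschitz constant at most $1/4$. Its value at 0 has norm at most $s$. It therefore maps the ball into itself and has a fixed point $\xi_*$, with $\|\xi_*\|\le4s/3$.

Thus $\nabla h(\xi_*)=0$ and $\nabla^2h(\xi_*)\succeq6Ls\,I$. On the ball of radius $3s$ we have $\nabla^2h\succeq5Ls\,I$, so $h(\xi_*)\le h(0)$.

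In that ball, the Newton errors $e_j=\|\xi_j-\xi_*\|$ satisfy $e_{j+1}\le e_j^2/(10s)$. By induction, the iterates remain in the ball and $e_j\le10s(2/15)^{2^j}\le2^{-2^j}$.

Put $x_*=R_x(\xi_*)$. By Lemma II.1, $R_x$ is a nonexpansive local diffeomorphism. Hence $x_*$ is a critical point, and both the Hessian bound and the distance bound pass to $M$. ■

**Theorem III.2 (Smoothed Complexity).** Suppose that Assumptions 1 and 2 hold. Let $0<\delta<1$, $0<a\le1/(2\kappa)$ and $\beta=\min\{\sigma,a\}$. Run Algorithm 1 with

$$s=\frac{\delta^3\beta^2}{10^5\,m\kappa^2},\qquad \tau=28\kappa s^2,\qquad K=\Big\lceil\frac{6}{\delta s^3}\Big\rceil=O\!\left(\frac{m^3\kappa^6}{\beta^6\delta^{10}}\right).$$

With probability at least $1-p-\delta$, over the data and the choices in Step 1, there is a local minimizer $x_*$ of $f_w$ with the following properties.

1. $\operatorname{Hess}f_w(x_*)\succeq6Ls\,I$ and $f_w(x_*)\le f_w(x_0)+3La$.
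2. For every $\varepsilon\in(0,1/2]$, the algorithm is within distance ε of $x_*$ after fewer than $K$ trust region steps and $\lceil\log_2\log_2(1/\varepsilon)\rceil$ Newton steps.

*Proof:* Since $K\le7/(\delta s^3)$, we have

$$\eta^2\le5488\,\kappa^2ms/\delta\le\delta^2\beta^2/16.$$

Also $28\kappa\sqrt m\,s\le1$, so (III.1) holds. The last three terms of (III.6) sum to at most $\delta/4+\delta/8+\delta/2<\delta$.

On the event of Theorem III.1, the data $w$ lie within distance 1 of a regular vector, and $(x_\nu,w)$ is certified. Lemma III.3 gives the remaining assertions. ■

**Remark III.1.** The radius can be chosen adaptively, with no knowledge of σ, γ or δ. Run Algorithm 1 with $(s,\tau,K)=(t^4,t^7,t^{-13})$ for $t=1/2,1/4,\dots$, until Step 4 succeeds. Take $a=1/(2\kappa)$. Once $t\le\delta^2\beta^2/(16m)$, condition (III.1) holds and (III.6) is at least $1-p-\delta$. If $w$ is regular, Lemma III.3 also applies to any earlier success. So with probability at least $1-2p-\delta$, the quadratic phase begins within $O\big((m/(\delta\beta)^2)^{13}\big)$ steps.

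### C. Classical Acceptance Rules Are Not Enough

Call a trust region run *classical* if it has the following two properties.

- Each trial step maximizes the predicted decrease for the given data $w$, in a ball of radius at most $1/(50\sqrt n)$.
- Every iterate satisfies $f_w(x_k)\le f_w(x_0)$.

The radii and the acceptance test are otherwise arbitrary. The second property holds for the monotone test and for the averaged nonmonotone test of [1].

**Theorem III.3.** Let $q\ge5$ and $n=6q+14$. There are a point $x_0\in St(n,1)$ and a family $f_w$, affine in $w\in\mathbb R^m$ with $m=O(n)$, such that:

1. Every $w\in[-1,1]^m$ is $(L,\gamma)$-regular, with $L$ and $1/\gamma$ at most $n^{O(1)}$.
2. For $w$ uniform on $[-1,1]^m$, with probability at least $1-2^{4-q}$, every classical run from $x_0$ satisfies
$$\|\operatorname{grad}f_w(x_k)\|\ge n^{-O(1)}4^{-q}\qquad\text{for all }k\le2^q.$$

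By Theorem III.2, Algorithm 1 passes this accuracy from the same $x_0$ in polynomially many steps, with probability at least 0.99.

*Proof:* The landscape makes the method perform a bisection on two coordinates of the noise. It then uses the result to cancel the noise along an exponentially long valley. Notation introduced in this proof is local to it.

*Construction.* Put $b=q+3$, $J=2b$ and $D=J+q+1=n/2$. Write a point of the unit sphere of $\mathbb C^D$ as $(\rho_le^{\mathrm i\alpha_l})_{l\le D}$. For $j\le J$, put $u_j=10\alpha_j/\pi\in(-10,10]$. Call the remaining angles $\theta_0,\dots,\theta_q$, and put $y_i=\theta_{i-1}-2\theta_i$.

Fix a smooth nondecreasing function χ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put $\chi_c(u)=\chi(|u|-c)$ and $\psi(u)=\operatorname{sgn}(u)\chi_4(u)$. Define

$$P=\sum_l(D\rho_l^2-1)^2+\sum_{i=1}^q(1-\cos y_i)+\sum_{j=1}^J\chi_8(u_j)+\sum_{j=2}^J\big(1-\chi_6(u_{j-1})\big)\chi_1(u_j).$$

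Where some $\rho_l$ vanishes, we read $P$ as 1. On $\{P\le3/4\}$ we have $\rho_l^2>1/(8D)$, $|u_j|<9$ and

$$|u_j|\ge2\ \Longrightarrow\ |u_{j-1}|>6\qquad(2\le j\le J). \tag{III.7}$$

Split the data as $w=(w_1,w_2,w',w'')$, with $w_1,w_2\in\mathbb R$ and $w''\in\mathbb R^n$. For $1\le j\le b$, define the bisection errors

$$e_j=w_1-\sum_{i<j}2^{-i}\psi(u_i),\qquad e_{b+j}=w_2-\sum_{i<j}2^{-i}\psi(u_{b+i}).$$

Let $e'$ and $e''$ be these two expressions with the sums taken over all $i\le b$. For $1\le j\le J+1$, put

$$\omega_j=\chi_4(u_{j-1})\big(1-\chi_4(u_j)\big),$$

with the conventions $\chi_4(u_0)=1$ and $\chi_4(u_{J+1})=0$. Let Φ be the vector whose entries are all the functions

$$\rho_l,\quad\sin y_i,\quad\omega_j,\quad(1-\omega_j)u_j\ \ (j\le J),\quad(1-\omega_{J+1})\cos\theta_0,\quad(1-\omega_{J+1})\sin\theta_0.$$

Set

$$Q_w=-\sum_{j\le J}\omega_je_ju_j+\omega_{J+1}(e'\cos\theta_0+e''\sin\theta_0)+\langle w',\Phi\rangle,$$

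$$E=\cos\theta_q-\sum_{j\le J}(|u_j|-3)_+^4.$$

Choose $\mu\in(0,1]$, inverse polynomial in $n$, with $\mu\sqrt n\le1$ and such that $\mu|Q_w|\le1$ and $\mu|\partial Q_w/\partial u_j|\le1$ on $\{P\le3/4\}$ for all $w\in[-1,1]^m$. Put $B=3+6^4J$, $A=2\cdot10^4B$ and $\zeta=\chi(4P-2)$. The objective is

$$f_w=(1-\zeta)(AP+E+\mu Q_w)+\zeta A+\mu\,\chi(4P-1)\langle w'',x\rangle.$$

Where $P\ge3/4$, it equals $A+\mu\langle w'',x\rangle$. It is therefore $C^3$ on the whole sphere, with polynomially bounded derivatives. The starting point $x_0$ has equal radii, $u_j=0$ and $\theta_i=2^{q-i}\pi/2$. Thus $P(x_0)=0$.

*Regularity.* Where $P\ge1/2$, the block $w''$ gives condition 2 of Definition II.1 with constant μ.

Where $P\le1/2$, let a dot denote differentiation along a unit tangent vector, and put $\lambda=\|\nabla_w\dot Q_w\|$. Here $\cos y_i\ge1/2$, so the entries of Φ show that

$$\dot\rho_l,\quad\dot y_i,\quad\dot\omega_j,\quad(1-\omega_j)\dot u_j,\quad(1-\omega_{J+1})\dot\theta_0$$

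are all $O(\lambda)$. By (III.7), $\chi_4(u_j)$ is nonincreasing in $j$, so at most one $\omega_j$ exceeds $1/2$. Hence all but at most one of $\dot u_1,\dots,\dot u_J,\dot\theta_0$ are $O(\lambda)$. The $w_1$ and $w_2$ components of $\nabla_w\dot Q_w$ show that the remaining one is $O(n\lambda)$.

Since $\dot\theta_i=(\dot\theta_{i-1}-\dot y_i)/2$, all coordinate derivatives are $O(n\lambda)$. The tangent vector has length 1, so $\lambda\ge n^{-O(1)}$. This proves assertion 1.

*Confinement.* We have $f_w\ge A\min\{P,1\}-B$ and $f_w(x_0)\le B$. So every iterate of a classical run has $P\le10^{-4}$, and near it $f_w=AP+E+\mu Q_w$. In particular, $|y_i|\le0.02$ modulo $2\pi$.

Each step changes every angle by at most $0.02$, and every $u_j$ by less than $1/4$. Lifting the angles along the run, we keep $|y_i|\le0.02$ and

$$\theta_0=2^q\theta_q+\sum_{i=1}^q2^{i-1}y_i.$$

For the first $2^q$ steps it follows that $|\theta_q-\pi/2|\le0.04$. Hence $\sin\theta_q>0.9$.

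*The bisection makes no mistakes.* Define signs $\varsigma_j$ successively by $\varsigma_j=\operatorname{sgn}e_j$, where $e_j$ is evaluated with $\psi(u_i)=\varsigma_i$ for $i<j$. Each of $w_1$ and $w_2$ has at most $2^b$ possible thresholds. So, except with probability $2^{4-q}$, all these values satisfy $|e_j|\ge4^{-q}$. We assume this from now on.

We claim that every iterate satisfies

$$\varsigma_ju_j\ge-2.75\qquad(1\le j\le J). \tag{III.8}$$

This holds at $x_0$. Suppose that it holds at the current iterate $x$. If $\varsigma_ju_j\ge-2.5$, one step cannot violate it.

Otherwise $2.5<|u_j|\le2.75$. By (III.7) and (III.8), $\psi(u_i)=\varsigma_i$ near $x$ for all $i<j$. Thus $e_j$ is locally constant and has sign $\varsigma_j$. Near $x$ we have

$$f_w=-\mu e_ju_j+\tilde f,$$

where $\tilde f$ does not depend on $u_j$.

Write the $j$th component of a tangent vector as $e^{\mathrm i\alpha_j}(v+\mathrm it)$. The retraction changes $\alpha_j$ by $\arctan\big(t/(\rho_j+v)\big)$. The reflection $t\mapsto-t$ preserves the trust region, all the resulting radii and all the other resulting angles. So the part of the predicted decrease that is odd in $t$ equals

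$$\frac{10}{\pi}\,\mu e_j\,\frac{t(\rho_j-v)}{\rho_j^2}.$$

Since $|v|<\rho_j$, every maximizer has $e_jt\ge0$. The step therefore does not decrease $\varsigma_ju_j$, which proves (III.8).

*The gradient stays large.* Consider an iterate $x_k$ with $k\le2^q$. Suppose first that some $|u_j|\le6$, and take the least such $j$.

If $j>1$ and $|u_{j-1}|<7$, then $P$ is nonincreasing in $|u_{j-1}|$. The derivative of $f_w$ with respect to $|u_{j-1}|$ is then at most $-108+1$.

Otherwise $\partial P/\partial u_j=0$. If $4\le|u_j|\le6$, then $|\partial f_w/\partial u_j|\ge4-1$. If $|u_j|<4$, then

$$\frac{\partial f_w}{\partial u_j}=-\mu e_j-4\operatorname{sgn}(u_j)(|u_j|-3)_+^3.$$

By (III.8) the two terms cannot have opposite signs, so the absolute value is at least $\mu4^{-q}$.

It remains to treat the case in which all $|u_j|>6$. Then $\omega_{J+1}=1$, and (III.8) gives $|e'|,|e''|\le2^{-b}$. The vector field $V=\sum_i2^{-i}\partial/\partial\theta_i$ annihilates every $y_i$. Hence

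$$|Vf_w|\ge2^{-q}\sin\theta_q-2\cdot2^{-b}\ge2^{-q-1}.$$

The fields $\partial/\partial u_j$ and $V$ have norm at most 1. In all cases, $\|\operatorname{grad}f_w(x_k)\|\ge\mu4^{-q}$. ■

## IV. Applications

### A. Data That Enter the Gradient Linearly

Let $w$ be Gaussian with covariance $\sigma^2I$, where $\sigma\le1$, and with a mean of norm at most 1. By Markov's inequality,

$$\|w\|\le B:=1+\sigma\sqrt{m/\delta} \tag{IV.1}$$

with probability at least $1-\delta$. In each example below, Lemma II.1 and the chain rule then give condition 1 of Definition II.1 with $L$ polynomial in $n$ and $B$. Only γ remains to be computed.

*An arbitrary objective with a noisy linear term.* Let $f_w(X)=f(X)+\langle w,X\rangle$, where $f$ and its first three derivatives are polynomially bounded on $\{\|X\|_2\le1\}$. Then $\gamma=1$. Since $f_{w+h}=f_w+\langle h,\cdot\rangle$, the algorithm needs access to $f_w$ only. This proves the statement in the Introduction.

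*The unbalanced Procrustes problem.* Let $f_w(X)=\|AX-w\|^2$, where $\|A\|_2\le1$ and $A$ has full column rank. Then $\nabla_w\langle g,u\rangle=-2Au$, so $\gamma=2\sigma_{\min}(A)$.

*Tensor eigenvectors.* Let $r=1$ and $f_w(x)=\langle w,x^{\otimes d}\rangle$, where $w$ is a symmetric tensor of fixed order $d$. The derivative of $x^{\otimes d}$ along a unit tangent vector is a sum of $d$ orthonormal tensors, so $\gamma=\sqrt d$. The local minimizer found is a real eigenvector of $w$.

*Energies of Hartree–Fock type.* On the Grassmann manifold, let $f_w(X)=\mathcal E(XX^T)+\langle w,XX^T\rangle$. Here $\mathcal E$ is a quadratic function with polynomially bounded coefficients, and $w$ is a symmetric one-body matrix. Then $\gamma=\|Xu^T+uX^T\|=\sqrt2$.

In each case, Theorem III.2 gives a number of steps polynomial in $n$, $m$, $1/\gamma$, $1/\sigma$ and $1/\delta$, followed by $\lceil\log_2\log_2(1/\varepsilon)\rceil$ Newton steps.

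### B. Independent Component Analysis

The test problem of [1], taken from [21], is to minimize

$$f_w(X)=-\sum_{i=1}^N\|\operatorname{diag}(X^TC_iX)\|_F^2,\qquad w=(C_1,\dots,C_N), \tag{IV.2}$$

over $St(n,r)$. Here the natural noise acts on the symmetric matrices $C_i$, and the objective is not linear in them.

**Theorem IV.1.** Let $1\le r\le n$, $N\ge4n$ and $0<\sigma\le1$. Let $C_i=\bar C_i+\sigma W_i$, where $\sum_i\|\bar C_i\|_F^2\le1$ and the $W_i$ are independent standard Gaussian elements of the space of symmetric matrices with the Frobenius inner product. With probability at least $1-3\delta$, Algorithm 1 with suitable parameters comes within ε of a strict local minimizer of (IV.2) in

$$\mathrm{poly}(n,N,1/\sigma,1/\delta)+\log_2\log_2(1/\varepsilon)$$

iterations.

*Proof:* On the event (IV.1), condition 1 of Definition II.1 holds with $L=O(r(B+1)^2)$. We verify condition 2.

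For vectors $x,y\in\mathbb R^n$, put $\mathcal C(x,y)=(x^TC_ix-y^TC_iy)_{i\le N}$. Let $\mathcal S$ consist of the orthonormal pairs $(x,y)$ and the pairs $(x,0)$ with $\|x\|=1$. Put $\lambda=\delta\sigma^2/(48B)$.

On the event (IV.1), the map $\mathcal C$ is $3B$-Lipschitz on $\mathcal S$. By a volume estimate, $\mathcal S$ contains a $\lambda/(3B)$-net of at most $(12B/\lambda)^{2n}$ points. At a fixed point of $\mathcal S$, the entries of $\mathcal C$ are independent Gaussians of variance at least $\sigma^2$. Therefore

$$\Pr(\|\mathcal C\|\le2\lambda)\le(2\lambda/\sigma)^N\le(2\lambda/\sigma)^{4n}.$$

The union bound over the net is $(48B\lambda/\sigma^2)^{2n}\le\delta$. So, with probability at least $1-2\delta$, (IV.1) holds and $\|\mathcal C\|\ge\lambda$ on all of $\mathcal S$.

Now let $X\in St(n,r)$ have columns $x_j$, and put $d_j=\mathcal C(x_j,0)\in\mathbb R^N$. Then $\|d_j\|\ge\lambda$, and $\|d_j-d_k\|\ge\lambda$ for $j\ne k$. Write a unit tangent vector as $u=X\Omega+X_\perp U$, with Ω skew. We have

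$$\langle g,u\rangle=-4\sum_{i,j}(x_j^TC_ix_j)(u_j^TC_ix_j).$$

Let $G_i$ be the gradient of this expression with respect to the symmetric matrix $C_i$. For $k\ne j$,

$$x_k^TG_ix_j=-2(d_j-d_k)_i\,\Omega_{kj},\qquad X_\perp^TG_ix_j=-2(d_j)_i\,U_{\cdot j}.$$

Summing the squares of these entries gives

$$\sum_i\|G_i\|_F^2\ge4\lambda^2\big(\|\Omega\|_F^2+\|U\|_F^2\big)=4\lambda^2.$$

Thus Assumption 2 holds with $\gamma=2\lambda$ and $p=2\delta$, and Theorem III.2 applies. ■

The dimensions $(n,r,N)=(12,4,256)$ used in [1] satisfy $N\ge4n$.

### C. A Discrete Analogue

The same argument applies to local search on a finite set, with cost $f_w(x)=\langle w,\Phi(x)\rangle$ and $\Phi(x)\in\{0,1\}^m$. Let $w$ be σ-smooth with $\mathbb E\|w\|\le B$. Let Step move to the best neighbor whenever that neighbor improves the cost.

In the free walk, the change of the data contributes zero to the expected cost. The expected total decrease is therefore at most $\sqrt m(2B+\eta)$. If $x_k$ has an improving neighbor $y$, then $\|\Phi(x_k)-\Phi(y)\|\ge1$. By symmetry and (III.3), the next expected decrease is at least $\tau/(2\sqrt3)\ge\tau/4$.

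The comparison in the proof of Theorem III.1 now shows that $x_\nu$ is an exact local optimum for $w$, except with probability at most

$$\frac\eta\sigma+\frac{4m(2B+\eta)}{\eta\sqrt K}.$$

Taking $\eta=\delta\sigma/2$, a polynomial $K$ makes this at most δ. In particular, a locally maximal cut of an arbitrary graph with such noisy weights is found in polynomially many moves. This does not bound the usual flip algorithm with fixed weights, for which see [22].

## V. Conclusion

For regular objectives with noisy data, a trust region algorithm reaches the quadratic convergence region of a strict local minimizer of (I.1) in polynomially many steps, with high probability. No information about the landscape is needed. Within the class of runs in Theorem III.3, relaxing the acceptance test cannot give this guarantee, whereas moving the data does.

The upper bound is a tail bound and not a bound on the expected running time. Its exponents are large, and we report no numerical experiments. The lower bound uses a specially constructed family, and it does not cover large radii or quasi-Newton models. We leave open whether classical methods have polynomial smoothed complexity for polynomials of fixed degree, and whether Theorem IV.1 holds for every $N$.
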